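\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Dset}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\title{The price of a distributed step size in dual decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed dual fast gradient methods for strongly convex separable problems with linear constraints take their step sizes from a locally computed matrix $W$. After $T$ communication rounds they are within $\Ocal(\R/T)$ of the primal solution, where $\R$ is the $W$-norm of an optimal multiplier. Knowing the Lipschitz constant $\rho^2\le1$ of the dual gradient relative to $W$ would give $\Ocal(\rho\R/T)$. We determine how much of this gain is available without knowing $\rho$, for estimates that do not depend on the size of the network. Let each block of constraints involve at most $\Delta$ agents, with $\Delta\ge100$ and $T\ge\sqrt\Delta$. On the range $10/\sqrt\Delta\le\rho\le1$, and up to a factor $\Ocal(\log^3\Delta)$, the best possible worst-case estimates form the family $(1/h+h\rho^2)\R/T$, $1\le h\le\sqrt\Delta$. The lower bound allows randomization and arbitrary messages, and the upper bound comes from an explicit deterministic algorithm. In particular, the smallest possible loss against the centralized step size is $\Delta^{1/4}$ up to logarithms, whereas the step size $W^{-1}$ loses $\Delta^{1/2}$.
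\end{abstract}

\section{Introduction}

In network utility maximization, optimal power flow and distributed predictive control, many agents with private costs are coupled by sparse linear constraints. Dual decomposition suits these problems because both the primal responses and the dual gradient can be evaluated by exchanges between neighbors. The classical step size is the exception, since it depends on the norm of the whole constraint matrix.

Beck et al.\ \cite{Beck} removed this dependence for resource allocation. Necoara and Nedelcu \cite{NN} did so for general linear constraints, using a diagonal matrix $W$ whose entries are sums of local Lipschitz constants. Their Algorithm (\textbf{DFG}) is within $\Ocal(\R/T)$ of the primal solution after $T$ rounds, on networks of any size. Related local scalings appear in \cite{Gis,PC}. However, $W$ ignores cancellations in the constraint matrix, so a much smaller matrix $\rho^2W$ may also be valid. If a constraint couples $\Delta$ agents, cancellations alone can make $\rho$ of order $\Delta^{-1/2}$. We ask whether some other distributed algorithm can recover this factor.

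The lower bounds of \cite{OX,Scaman,Yar} do not address the question, because they fix the problem constants and let the algorithm use them. Adaptive methods for consensus problems dispense with known Lipschitz constants, but they either use a network-wide maximum \cite{XAG} or have estimates that involve the connectivity of the network \cite{KCSG}. A price for unknown parameters is established in \cite{CH} for stochastic optimization, where it is caused by noise. To our knowledge, for the present problem there was neither a lower bound separating distributed from centralized step sizes, nor a size-independent estimate losing less than $\sqrt\Delta$.

Several of our tools are borrowed. Lower bounds through graph covers go back to Angluin \cite{Ang}. They were developed for local approximation in \cite{KMW}, and related to diagonal dominance for min-sum message passing in \cite{RT}. Our algorithm selects among candidates in the spirit of Lepski's method \cite{Lep}. It uses the small-gradient method of \cite{LPR}, and a flow iteration adapted from Sherman's area-convex regularizer \cite{She} (see also \cite{JT}).

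\noindent\textit{Contribution.} The following statements concern the distance to the primal solution, under Assumption \ref{ass} below.
\begin{itemize}
\item[(i)] For $\Delta\ge100$ and $T\ge\sqrt\Delta$, every distributed algorithm has worst-case error $\Omega((1/h+h\rho^2)\R/T)$ on the whole range $10/\sqrt\Delta\le\rho\le1$, for some $h\in[1,\sqrt\Delta]$. The estimate of \cite{NN} is the case $h=1$. Improving it by a factor $h$ for small $\rho$ forces a loss of order $h$ for $\rho=1$.
\item[(ii)] For every such $h$ we construct an algorithm that attains this estimate for all $\rho$ simultaneously, up to a factor $\Ocal(\log^3\Delta)$. The only global data it needs are $\Delta$ and $T$.
\item[(iii)] In the regime of (i), the optimal loss against the centralized step size is therefore $\Delta^{1/4}$ up to logarithms. For Algorithm (\textbf{DFG}) it is of order $\Delta^{1/2}$.
\end{itemize}

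\noindent\textit{Paper outline.} Section \ref{sec_form} describes the problem and the class of algorithms. Section \ref{sec_lower} proves the lower bound, and Section \ref{sec_alg} analyzes the new algorithm. Section \ref{sec_impl} counts its communication rounds and compares the two bounds.

\noindent\textit{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm and $\|x\|_W^2=x^TWx$. The positive part is $[\cdot]_+$, the Euclidean projection onto a convex set $X$ is $[\cdot]_X$, and $\one$ is the vector of ones.

\section{Problem formulation}\label{sec_form}

As in \cite{NN}, the problem is
\begin{equation}\label{prob}
\min_z\ \sum_{i\in V_1}f_i(z_i)\qquad\text{s.t.:}\quad Az=b,\quad Cz\le c.
\end{equation}
Stack $A,C$ into $G$ and $b,c$ into $g$. The rows are grouped into blocks $j\in V_2$, and $G_i$ is the block column of agent $i$. A bipartite graph on $V_1\cup V_2$ contains the edge $\{i,j\}$ whenever $G_{ji}\ne0$. The neighborhoods of $i\in V_1$ and $j\in V_2$ are $\Ncal_i$ and $\bar\Ncal_j$. Multipliers lie in the cone $\Dset=\prod_j\Dset_j$, in which the coordinates belonging to inequalities are nonnegative.

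\begin{assumption}\label{ass}
(a) Each $f_i$ is proper, closed and $\sigma_i$-strongly convex. (b) The Lagrangian has a saddle point $(z^*,\lambda^*)$. (c) No block row of $G$ is zero, and $|\bar\Ncal_j|\le\Delta$ for all $j$.
\end{assumption}

Let $z(\lambda)$ minimize the Lagrangian $\sum_if_i(z_i)+\langle\lambda,Gz-g\rangle$, and let $d(\lambda)$ be the minimum value. Then $\nabla d(\lambda)=Gz(\lambda)-g$. The step size matrix of \cite{NN} is
\[
W=\operatorname{diag}(W_jI),\qquad W_j=\sum_{i\in\bar\Ncal_j}L_{\mathrm d_i},\qquad L_{\mathrm d_i}=\|G_i\|^2/\sigma_i .
\]
We take $\lambda^*$ of least $W$-norm and put $\R=\|\lambda^*\|_W$ and $\Sigma=\operatorname{diag}(\sigma_iI)$. Let $\rho\ge0$ be the smallest number such that
\[
\|\nabla d(\lambda)-\nabla d(\lambda')\|_{W^{-1}}\le\rho^2\|\lambda-\lambda'\|_W
\]
on the whole space. Its usual centralized bound is $\bar\rho=\|W^{-1/2}G\Sigma^{-1/2}\|$. Thus $\rho\le\bar\rho$, with equality when $f_i=\frac{\sigma_i}2\|\cdot\|^2$. Moreover,
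\begin{equation}\label{range}
\Delta^{-1/2}\le\bar\rho\le1 .
\end{equation}
The right inequality follows from $\sum_i\|G_i^T\lambda\|^2/\sigma_i\le\|\lambda\|_W^2$, and the left one from $W\preceq\Delta\max_iL_{\mathrm d_i}I$.

The analysis of \cite{NN} gives $\|\hat z^k-z^*\|_\Sigma\le4\R/(k+1)$ after $k$ iterations of Algorithm (\textbf{DFG}). A coordinator could replace $W$ by $\bar\rho^2W$, or even by $\rho^2W$. This multiplies the estimate by $\bar\rho$ or $\rho$.

\subsection{Distributed algorithms}

Initially, agent $i$ knows $f_i,\sigma_i,G_i$, and node $j$ knows $g_j,\Dset_j,W_j$ and its block row. Every node knows $\Delta$ and $T$, and refers to its neighbors by a local numbering of its edges. A \emph{distributed algorithm} runs for $T$ synchronous rounds. In each round the nodes compute without restriction and send arbitrary messages to their neighbors. At the end agent $i$ outputs $\hat z_i$.

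Each node may also draw an independent uniform number from $[0,1]$, which supplies both randomness and a unique identifier. Algorithms that do not use these numbers, such as (\textbf{DFG}), are called \emph{anonymous}.

For a given algorithm define the nondecreasing function
\begin{equation}\label{profile}
E_T(\varrho)=\sup\ \frac{(\mathbb E\|\hat z-z^*\|_\Sigma^2)^{1/2}}{\R}.
\end{equation}
The supremum is over all problems, of any size, that satisfy Assumption \ref{ass}, $\R>0$ and $\rho\le\varrho$.

\section{Lower bound for distributed algorithms}\label{sec_lower}

In this section $\Delta\ge100$, $T\ge\sqrt\Delta$, $\rho_0=10/\sqrt\Delta$ and $\varrho\in[\rho_0,1]$. We build a problem with small $\rho$ and a large solution, and a cover of it with larger $\rho$ and a small solution. Many agents cannot tell which of the two they are solving.

\subsection{Two locally indistinguishable problems}

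Let $D$ be the largest even integer with $2D+1\le\Delta$, and let $s$ be the largest even integer with $s\le\varrho D/2$. Then $D\ge0.48\Delta$ and $\varrho D\ge48$, so
\begin{equation}\label{param}
D^{-1/2}\le0.15\rho_0,\qquad D-s\ge s\ge0.4\varrho D\ge4 .
\end{equation}

\begin{lemma}\label{lem_graph}
For every $\ell\ge2$ there are four regular graphs on a common set of $n$ vertices, of degrees $s,s,D-s,D-s$, whose union is a simple $2D$-regular graph of girth greater than $\ell$, and whose adjacency matrices satisfy $\|B_1-B_2\|\le4\sqrt D$ and $\|B_3-B_4\|\le4\sqrt D$.
\end{lemma}

\begin{proof}
In the permutation model of even degree $t\ge4$, the adjacency matrix is the sum of $t/2$ independent uniform permutation matrices and their transposes. We use two facts for fixed $t$ and $n\to\infty$. First, for every $\epsilon>0$ the norm on $\one^\perp$ is at most $2\sqrt{t-1}+\epsilon$ with probability tending to one \cite{Fri}. Second, the numbers of cycles of lengths $1,\dots,\ell$ converge jointly to independent Poisson variables \cite[Theorem 11]{DJPP}.

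Draw the four graphs independently. Their union follows the model of degree $2D$, so it has girth greater than $\ell$ with probability bounded away from zero for large $n$. With probability tending to one, all four norms on $\one^\perp$ are at most $2\sqrt D$. Both events therefore occur together for some $n$. Finally, both differences annihilate $\one$.
\end{proof}

Take $\ell=2T+4$, $N=8T$, $\gamma=s/(2T)$ and $0<a\le\gamma/2$. Note that $a\le\sqrt D$. Let $S$ be the cyclic shift of order $N$, and let $u\in\mathbb R^N$ have its first $4T$ entries equal to $1$ and the others equal to $-1$. Put
\[
B=B_1-B_2+B_3-B_4,\qquad B'=B_1\otimes S+(-B_2+B_3-B_4)\otimes I_N .
\]
With one agent per scalar variable and one block per row, consider
\begin{align*}
(\mathrm P):&\quad\min\ \tfrac12\|x\|^2+\tfrac12\|y\|^2\quad\text{s.t.:}\quad Bx+ay=\one,\\
(\mathrm P'):&\quad\min\ \tfrac12\|x'\|^2+\tfrac12\|y'\|^2\quad\text{s.t.:}\quad B'x'+ay'=\one\otimes u .
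\end{align*}
Each node of $(\mathrm P')$ is a pair consisting of a node of $(\mathrm P)$ and a \emph{level} in $\{1,\dots,N\}$. Forgetting the level is a covering map of communication graphs that preserves the matrix entries. We lift the local edge numberings along this map.

\begin{lemma}\label{lem_pair}
Both problems satisfy Assumption \ref{ass} and have $W=(4D^2+a^2)I$. Moreover:
\begin{itemize}
\item[(i)] $\rho\le\rho_0$ for $(\mathrm P)$, and $\rho\le\varrho$ for $(\mathrm P')$.
\item[(ii)] For $(\mathrm P)$, $\lambda^*=-\one/a^2$ and $y^*=\one/a$. For $(\mathrm P')$, $\|\lambda'^*\|\le\sqrt{nN}/\gamma^2$ and $y'^*=-a\lambda'^*$.
\item[(iii)] For any distributed algorithm and any level $T<t\le3T$, the outputs $\hat y'_{j,t}$ and $\hat y_j$ have the same distribution.
\end{itemize}
\end{lemma}

\begin{proof}
Every row and column of $B$ and $B'$ has exactly $2D$ nonzero entries, all equal to $\pm1$, and both constraint matrices have full row rank. This gives the first assertion.

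(i) Here $\rho=\bar\rho\le\|G\|/(2D)$. The two constraint matrices have norms at most $9\sqrt D$ and $2s+5\sqrt D$. By \eqref{param}, the values of $\rho$ are at most $0.675\rho_0$ and $\varrho/2+0.375\rho_0$.

(ii) In both problems $\lambda^*=-(GG^T)^{-1}g$ and $z^*=-G^T\lambda^*$. For $(\mathrm P)$ use $B^T\one=0$. On the subspace $\one\otimes\mathbb R^N$, the matrices $B'$ and $B'^T$ act as $s(S-I)$ and $s(S^T-I)$. Hence $\one\otimes\one^\perp$ is invariant under $B'B'^T$, with eigenvalues at least $4s^2\sin^2(\pi/N)\ge(4s/N)^2=\gamma^2$. This subspace contains $\one\otimes u$, whose norm is $\sqrt{nN}$.

(iii) The output of a node is a function of the data and random numbers within distance $T$ of it. An edge changes the level by at most one, so all right-hand sides within distance $T$ of $y'_{j,t}$ equal $1$. By the girth condition, the ball of radius $T+1$ around $y_j$ is a tree. The covering map is therefore an isomorphism between the two balls of radius $T$, and it preserves all their data.
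\end{proof}

\subsection{The lower estimate}

\begin{theorem}\label{th_lower}
Let $\Delta\ge100$, $T\ge\sqrt\Delta$ and $\rho_0\le\varrho\le1$. Every distributed algorithm with $E_T(\varrho)<\infty$ satisfies
\[
E_T(\rho_0)\,E_T(\varrho)\ge\Big(\frac{\varrho}{120\,T}\Big)^2 .
\]
This remains true if \eqref{profile} is restricted to equality constrained problems of full row rank with $f_i(z_i)=z_i^2/2$.
\end{theorem}

\begin{proof}
Put $e_0=3DE_T(\rho_0)$, $e_1=3DE_T(\varrho)\ge e_0$ and $Y=(\mathbb E\|\hat y\|^2/n)^{1/2}$. In both problems $\R\le3D\|\lambda^*\|$. Lemma \ref{lem_pair} and the triangle inequality give, for $(\mathrm P)$,
\[
1/a\le Y+e_0/a^2 .
\]
Part (iii) of the lemma applies to a quarter of the levels of $(\mathrm P')$, so
\[
\tfrac12\sqrt{nN}\,Y\le(\mathbb E\|\hat y'\|^2)^{1/2}\le(a+e_1)\sqrt{nN}/\gamma^2 .
\]
Eliminating $Y$ and using $2a^2/\gamma^2\le1/2$, we get
\[
\frac12\le\frac{e_0}a+\frac{2ae_1}{\gamma^2}\qquad\forall a\in(0,\gamma/2].
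\]
Letting $a\to0$ shows that $e_0>0$. If $e_0\le\gamma/8$, the choice $a=4e_0$ gives $e_0e_1\ge\gamma^2/32$. Otherwise $e_0e_1\ge e_0^2\ge\gamma^2/64$. Since $\gamma\ge\varrho D/(5T)$ by \eqref{param}, the result follows.
\end{proof}

\begin{remark}\label{rem_size}
For anonymous algorithms $\ell=2$ suffices. Indeed, by induction on $t$, a node of $(\mathrm P')$ at distance more than $t$ from the negative right-hand sides has the same state after $t$ rounds as its image in $(\mathrm P)$. For fixed $\Delta$ the two problems then have only $\Ocal(T)$ nodes. For randomized algorithms the girth condition makes their size at least exponential in $T$. We claim nothing about randomized algorithms on smaller networks, where power iterations may reveal $\bar\rho$.
\end{remark}

\section{Safeguarded distributed dual fast gradient algorithm (\textbf{S-DFG})}\label{sec_alg}

The algorithm tries several step sizes in parallel. Some of the runs may diverge, and the agents cannot identify them by evaluating a global norm. Instead, each run issues a budget proportional to its squared residual, and the budget is transported through the network. An agent may move away from the output of a run only as far as the budget it has received allows.

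Throughout this section Assumption \ref{ass} holds, $k\ge1$ and $m\ge0$ are integers, and $h=2^m$. We use the variables $\sqrt{\sigma_i}z_i$ and divide block row $j$ by $\sqrt{W_j}$. After this local rescaling each $f_i$ is $1$-strongly convex, $\|G\|\le1$, $\nabla d$ is $\rho^2$-Lipschitz, $\R=\|\lambda^*\|$, and $\|\cdot\|_\Sigma$ becomes the Euclidean norm.

\subsection{A localized error bound}

For $\lambda\in\Dset$, let $r(\lambda)$ be the shortest vector such that $\nabla d(\lambda)-r(\lambda)$ lies in the normal cone of $\Dset$ at $\lambda$. It is obtained from $\nabla d(\lambda)$ by setting to zero the negative entries that belong to inequalities with zero multiplier. In particular, $r(\lambda^*)=0$.

For two points $\lambda,\lambda'\in\Dset$ with residuals $r,r'$, write
\begin{equation}\label{pair}
\nu=\lambda-\lambda',\quad x=z(\lambda)-z(\lambda'),\quad\Phi_{ji}=-\langle\nu_j,G_{ji}x_i\rangle,\quad\pi_i=\sum_j\Phi_{ji}.
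\end{equation}
Strong convexity of $f_i$ and monotonicity of the normal cone of $\Dset_j$ give
\begin{equation}\label{mono}
\|x_i\|^2\le\pi_i,\qquad\sum_i\Phi_{ji}\le\|\nu_j\|\,(\|r_j\|+\|r'_j\|).
\end{equation}
Summing over all nodes bounds $\|x\|^2$ in terms of the residuals. The next lemma, a discrete inequality of Caccioppoli type, inserts a weight into this sum. The cost of a slowly varying weight is governed by $\rho$.

\begin{lemma}\label{lem_local}
We have $\|x\|\le\rho\|\nu\|$. Moreover, for $w\in[0,1]^{V_1\cup V_2}$ and $\delta_{ji}=w_j-w_i$,
\begin{align*}
\sum_iw_i^2\|x_i\|^2\le{}&2\sum_jw_j\|\nu_j\|\|r_j\|+2\|\nu\|\|r'\|+\frac{6\rho^2\|\nu\|^2}{k^2}\\
&+10\sum_{|\delta_{ji}|>1/k}|\Phi_{ji}||\delta_{ji}| .
\end{align*}
\end{lemma}

\begin{proof}
Write $d(\lambda)=-\sum_i\varphi_i(\lambda)-\langle g,\lambda\rangle$, where $\varphi_i(\lambda)=f_i^*(-G_i^T\lambda)$ and $f_i^*$ is the conjugate of $f_i$. Each $\varphi_i$ is convex with gradient $-G_iz_i(\lambda)$. There are symmetric matrices $Q_i$ with
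\[
Q_i\succeq0,\qquad\sum_iQ_i\preceq\rho^2I,\qquad Q_i\nu=-G_ix_i .
\]
To obtain them, convolve all $\varphi_i$ with the same smooth probability kernel and average their Hessians over the segment $[\lambda',\lambda]$. These averages satisfy the first two relations. As the kernel shrinks a subsequence converges, and its limit also satisfies the third.

Thus $\pi_i=\nu^TQ_i\nu$ and $\|x\|^2\le\sum_i\pi_i\le\rho^2\|\nu\|^2$. Let $u_j,v_i$ be complex numbers with $|u_j|=1$, and put $\tilde\nu=(u_j\nu_j)_j$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{bilinear}
\Big|\sum_{j,i}u_jv_i\Phi_{ji}\Big|=\Big|\sum_iv_i\tilde\nu^TQ_i\nu\Big|\le\rho\|\nu\|\Big(\sum_i|v_i|^2\pi_i\Big)^{1/2}.
\end{equation}

Let $\psi$ be the triangular wave of period $4/k$ with $\psi(t)=t$ for $|t|\le1/k$:
\[
\psi(t)=\frac8{\pi^2k}\sum_{n\ge0}\frac{(-1)^n}{(2n+1)^2}\sin\frac{(2n+1)\pi kt}2 .
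\]
The moduli of its complex Fourier coefficients sum to $1/k$, so those of $\psi^2$ sum to at most $1/k^2$. Each Fourier mode evaluated at $w_j-w_i$ factors as required in \eqref{bilinear}. With $Z=\sum_iw_i^2\pi_i$ we obtain
\[
\Big|\sum_{j,i}\big(2w_i\psi(\delta_{ji})+\psi(\delta_{ji})^2\big)\Phi_{ji}\Big|\le\frac{2\rho\|\nu\|\sqrt Z}k+\frac{\rho^2\|\nu\|^2}{k^2}\le\frac Z2+\frac{3\rho^2\|\nu\|^2}{k^2}.
\]
Since $w_j^2-w_i^2=2w_i\delta_{ji}+\delta_{ji}^2$, we also have
\[
Z=\sum_{j,i}w_j^2\Phi_{ji}-\sum_{j,i}(2w_i\delta_{ji}+\delta_{ji}^2)\Phi_{ji}.
\]
By \eqref{mono}, the first sum is at most $\sum_jw_j\|\nu_j\|\|r_j\|+\|\nu\|\|r'\|$. In the second sum, replacing $\delta_{ji}$ by $\psi(\delta_{ji})$ changes a coefficient only if $|\delta_{ji}|>1/k$. The change is at most $5|\delta_{ji}|$, because the old and new coefficients are bounded by $2|\delta_{ji}|$ and $3|\delta_{ji}|$. Solving for $Z$ and using $\|x_i\|^2\le\pi_i$ completes the proof.
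\end{proof}

To produce points with small residuals we use the following result of Lee, Park and Ryu \cite{LPR}. Let $\Psi$ be the sum of a convex function with $L$-Lipschitz gradient and a proper closed convex function, and let $\lambda_\Psi$ minimize it. Starting from $0$, run $n$ steps of FISTA, then $n$ steps of FISTA-G, and a final proximal gradient step. At the resulting point, $\Psi$ has a subgradient of norm at most $C_0L\|\lambda_\Psi\|/n^2$, where $C_0$ is an absolute constant. The method uses only proximal gradient steps and linear combinations with predetermined coefficients.

For $l=0,\dots,m$, apply it with $L=2\cdot4^{-l}$ and $n=\lceil\sqrt{2C_0}\,k\rceil$ to
\begin{equation}\label{reg}
\min_{\lambda\in\Dset}\ -d(\lambda)+\frac{\mu_l}2\|\lambda\|^2,\qquad\mu_l=\frac{4^{-l}}{k^2}.
\end{equation}
Call the output $\lambda^l\in\Dset$, and put $z^l=z(\lambda^l)$ and $r^l=r(\lambda^l)$. These are well defined even when $L$ is not a valid Lipschitz constant.

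\begin{lemma}\label{lem_cand}
If $\rho\le2^{-l}$, then
\[
\|\lambda^l\|\le2\R,\qquad\|r^l\|\le3\cdot4^{-l}\R/k^2,\qquad\|z^l-z^*\|\le3\cdot2^{-l}\R/k .
\]
\end{lemma}

\begin{proof}
In this case $L$ is valid. Comparing objective values with $\lambda^*$ shows that the minimizer of \eqref{reg} has norm at most $\R$. Hence there is a subgradient of norm at most $\mu_l\R$ at $\lambda^l$. By strong convexity $\lambda^l$ is within $\R$ of the minimizer, so $\|\lambda^l\|\le2\R$ and $\|r^l\|\le\mu_l\R+\mu_l\|\lambda^l\|\le3\mu_l\R$. Summing \eqref{mono} for the pair $(\lambda^l,\lambda^*)$ gives $\|z^l-z^*\|^2\le9\mu_l\R^2$.
\end{proof}

\subsection{Distributed transport of a budget}

Consider a graph with edge weights $\omega_e\ge0$, and with supplies $\alpha\ge0$ and demands $\beta\ge0$ at its nodes. Edges of weight zero are deleted, and every other edge gives two opposite arcs of the same weight. For an arc $e=(u,v)$ and a node vector $w$, let
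\[
\delta_e(w)=w_v-w_u,\qquad q_e(w)=\tfrac12(w_u^2+w_v^2).
\]
For a flow $F$ on the arcs, $\inn(F)$ and $\out(F)$ are the vectors of total inflows and outflows. Let $\eta=1/50$ and let $K\ge1$ be an integer.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\centerline{\textbf{Procedure (TR)}}
\medskip
\textbf{Phase 1:} Set $w^0=\phi^0=p^0=0$. For $t=1,\dots,K$:
\begin{enumerate}
\item $\ell_e^t=\delta_e(\phi^{t-1}+w^{t-1})-q_e(w^{t-1})$ and $F_e^t=\omega_e\exp(\eta\ell_e^t)$
\item $M^t=\inn(F^t)+\out(F^t)$ and $p^t=p^{t-1}+\beta-\alpha-\inn(F^t)+\out(F^t)$
\item $w_u^t\in\arg\max_{w\in[0,1]}\,(p_u^tw-\frac12M_u^tw^2)$ and $\phi^t=\phi^{t-1}+w^t$.
\end{enumerate}
\textbf{Phase 2:} Set $\bar F=\frac1K\sum_{t=1}^KF^t$, $\Theta=\max\{\alpha+\inn(\bar F),\,\beta+\out(\bar F)\}$ and $\theta^0=0$. For $t=0,\dots,K$, with the convention $0/0=0$:
\[
\theta_v^{t+1}=\Big(\alpha_v+\sum_u\bar F_{(u,v)}\theta_u^t\Big)\Big/\Theta_v .
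\]
\textbf{Output:} the amount $\hat\beta_v=\theta_v^K\beta_v$ delivered to each node $v$.
}}
\end{center}

Phase 1 finds an approximately feasible flow. Phase 2 ensures that no more is delivered than was supplied, whatever the input. Both are analyzed in terms of
\[
\Gamma=\max_{0\le w\le\one}\Big\{\langle\beta-\alpha,w\rangle+\frac1K\sum_{\text{edges }e}\omega_e\Big(100-40\exp\frac{K|\delta_e(w)|}{50}\Big)\Big\}.
\]

\begin{lemma}\label{lem_flow}
For $1\le t\le K$ we have $\|[p^t]_+\|_1+\|F^t\|_1\le K\Gamma$.
\end{lemma}

\begin{proof}
Set $w^{-1}=\phi^{-1}=0$, $\ell^0=0$, $F^0=\omega$ and $M^0=\inn(F^0)+\out(F^0)$. We omit the arc index and write $q^t=q(w^t)$ and $J^t=q(w^t-w^{t-1})$. Note that
\begin{equation}\label{lag}
\delta(\phi^t)-\ell^t=\delta(w^t-w^{t-1})+q^{t-1}\in[-2,3].
\end{equation}
Define the potentials
\[
H^t=\sum_u\big(p_u^tw_u^t-\tfrac12M_u^t(w_u^t)^2\big),\qquad X^t=\sum_{\text{arcs}}F^t\big(\delta(\phi^t)-\ell^t+1/\eta\big).
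\]
The function maximized by $w_u^{t-1}$ is $M_u^{t-1}$-strongly concave. Comparing its values at $w_u^{t-1}$ and $w_u^t$ and summing over $u$ gives
\[
H^t-H^{t-1}\le\langle\beta-\alpha,w^t\rangle-\sum_{\text{arcs}}\big[F^t\delta(w^t)+(F^t-F^{t-1})q^t+F^{t-1}J^t\big].
\]
With $I^t=F^t\ln(F^t/F^{t-1})-F^t+F^{t-1}$, direct expansion gives
\[
X^t-X^{t-1}=\sum_{\text{arcs}}\big[F^t\delta(w^t)+(F^t-F^{t-1})(\delta(\phi^{t-1})-\ell^{t-1})-I^t/\eta\big].
\]
By \eqref{lag}, the increment of $H+X$ is therefore at most
\begin{equation}\label{incr}
\langle\beta-\alpha,w^t\rangle+\sum_{\text{arcs}}\big[(F^t-F^{t-1})\xi^t-I^t/\eta-F^{t-1}J^t\big],
\end{equation}
where $\xi^t=\delta(w^{t-1}-w^{t-2})+q^{t-2}-q^t\in[-3,3]$.

Both $|\delta(w^t-w^{t-1})|$ and $|q^t-q^{t-1}|$ are at most $2\sqrt{J^t}$. Hence $|\xi^t|\le4\sqrt{J^{t-1}}+2\sqrt{J^t}$, and $(\xi^t)^2\le20(J^{t-1}+J^t)$. Maximizing over $F^t$ gives
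\begin{align*}
(F^t-F^{t-1})\xi^t-\frac{I^t}\eta&\le\frac{F^{t-1}}\eta\big(e^{\eta\xi^t}-1-\eta\xi^t\big)\\
&\le\eta F^{t-1}(\xi^t)^2\le0.4\,F^{t-1}(J^{t-1}+J^t).
\end{align*}
Consecutive values of $\ell^t$ differ by at most $4$, so $F^{t-1}\le1.5F^{t-2}$ for $t\ge2$. The bracket in \eqref{incr} is thus at most $0.6(F^{t-2}J^{t-1}-F^{t-1}J^t)$, where the first term is absent for $t=1$ because $J^0=0$. These bounds telescope, and we get
\[
H^t+X^t\le\langle\beta-\alpha,\phi^t\rangle+100\sum_{\text{edges}}\omega_e .
\]
Testing step 3 with $w\in\{0,1\}$ shows that $H^t\ge\|[p^t]_+\|_1-\|F^t\|_1$. From \eqref{lag} we have $X^t\ge48\|F^t\|_1$, and also
\[
46\|F^t\|_1\ge46e^{-3/50}\sum_{\text{arcs}}\omega_e\exp\frac{\delta_e(\phi^t)}{50}\ge40\sum_{\text{edges}}\omega_e\exp\frac{|\delta_e(\phi^t)|}{50}.
\]
Combining these inequalities and taking $w=\phi^t/K$ in the definition of $\Gamma$ proves the lemma.
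\end{proof}

\begin{lemma}\label{lem_deliver}
The output of (\textbf{TR}) satisfies $0\le\hat\beta\le\beta$, $\|\hat\beta\|_1\le\|\alpha\|_1$ and $\|\beta-\hat\beta\|_1\le3\Gamma$.
\end{lemma}

\begin{proof}
By induction, $0\le\theta^t\le\theta^{t+1}\le\one$. This gives the first claim, and also
\[
\langle\Theta,\theta^K\rangle\le\langle\Theta,\theta^{K+1}\rangle=\|\alpha\|_1+\langle\out(\bar F),\theta^K\rangle .
\]
The second claim follows because $\beta\le\Theta-\out(\bar F)$.

Next, $\Theta=\alpha+\inn(\bar F)+[p^K]_+/K$. For $\chi^t=\one-\theta^t$, the recursion and Lemma \ref{lem_flow} yield
\[
\langle\Theta,\chi^{t+1}\rangle=\tfrac1K\|[p^K]_+\|_1+\langle\out(\bar F),\chi^t\rangle\le\Gamma+\langle\Theta-\beta,\chi^t\rangle .
\]
For $t=0$ the equality gives $\langle\Theta,\chi^1\rangle\le\Gamma+\|\bar F\|_1\le(K+1)\Gamma$. Sum the inequality over $t=1,\dots,K$. Since $\chi^t$ is nonincreasing, we obtain $K\langle\beta,\chi^K\rangle\le(2K+1)\Gamma$, which is the third claim.
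\end{proof}

\subsection{Convergence analysis}

Set $\zeta=1/(h^2\sqrt\Delta)$, $\tau=\lceil100\ln(20/\zeta)\rceil$ and $K=\tau k$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\centerline{\textbf{Algorithm (S-DFG)}}
\begin{enumerate}
\item For $l=0,\dots,m$, compute $\lambda^l,z^l,r^l$ from \eqref{reg}.
\item For each pair $l<l'$, form \eqref{pair} with $(\lambda,\lambda')=(\lambda^l,\lambda^{l'})$. Use the edge weights $\omega_{ji}=\zeta|\Phi_{ji}|$, the supplies $\alpha_j=h^2k^2\|r_j^l\|^2$ on $V_2$ and the demands $\beta_i=\|x_i\|^2$ on $V_1$. All other supplies and demands are zero.

Run (\textbf{TR}) $2m$ times with the same supplies, replacing $\beta$ by $\beta-\hat\beta$ after each run. Let $\varepsilon_i^{l,l'}$ be the square root of the total amount delivered to agent $i$.
\item For $l<m$, let $\mathcal B_i^l$ be the ball with center $z_i^l$ and radius $\varepsilon_i^l=\max_{l'>l}\varepsilon_i^{l,l'}$. Set $\hat z_i^m=z_i^m$, and $\hat z_i^l=[\hat z_i^{l+1}]_{\mathcal B_i^l}$ for $l=m-1,\dots,0$. Output $\hat z=\hat z^0$.
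\end{enumerate}
}}
\end{center}

Let $\mathcal B^l=\prod_i\mathcal B_i^l$. Let $l^*$ be the largest $l\le m$ with $\rho\le2^{-l}$, and put $U=2^{-l^*}\R/k$. The nodes do not know $l^*$. The next lemma shows that the radii are always controlled by the residuals, and that the balls of the more cautious runs nearly contain $z^{l^*}$.

\begin{lemma}\label{lem_radii}
(i) For every $l<m$, $\|\varepsilon^l\|\le\sqrt2\,mhk\|r^l\|$. (ii) For every $l<l^*$, $\operatorname{dist}(z^{l^*},\mathcal B^l)\le41U$.
\end{lemma}

\begin{proof}
(i) There are at most $m$ indices $l'$, with $2m$ runs for each. By Lemma \ref{lem_deliver}, each run delivers at most $h^2k^2\|r^l\|^2$ in total.

(ii) Consider the pair $(l,l^*)$. Lemma \ref{lem_cand} gives
\begin{equation}\label{sizes}
\|\nu\|\le4\R,\qquad\|x\|\le6\R/k,\qquad\|\nu\|\|r'\|\le12U^2 .
\end{equation}
We bound $\Gamma$ for a run with remaining demands $\beta_i\le\|x_i\|^2$. We use $w_i\le\frac18+2w_i^2$, then Lemma \ref{lem_local}, and then $4\|\nu_j\|\|r_j\|\le\alpha_j+4\|\nu_j\|^2/(hk)^2$. This gives
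\begin{align*}
\langle\beta-\alpha,w\rangle\le{}&\frac{\|\beta\|_1}8+\frac{4\|\nu\|^2}{h^2k^2}+4\|\nu\|\|r'\|+\frac{12\rho^2\|\nu\|^2}{k^2}\\
&+20\sum_{|\delta_{ji}|>1/k}|\Phi_{ji}||\delta_{ji}| .
\end{align*}
In the last sum $t=K|\delta_{ji}|$ exceeds $\tau$, so $2\zeta e^{t/50}\ge40e^{t/100}\ge t$. That sum is therefore absorbed by the exponential terms of $\Gamma$.

By the Cauchy--Schwarz inequality, Assumption \ref{ass}(c) and $\|G_i\|\le1$, we have $\sum|\Phi_{ji}|\le\sqrt\Delta\|\nu\|\|x\|$. As $\tau\ge100$, it follows that
\[
\frac{100}K\sum_{\text{edges}}\omega_e\le\frac{\|\nu\|\|x\|}{h^2k}.
\]
Using \eqref{sizes} and $\max\{\rho,1/h\}\le2^{-l^*}$, we arrive at
\[
\Gamma\le\tfrac18\|\beta\|_1+(64+48+192+24)U^2=\tfrac18\|\beta\|_1+328U^2 .
\]
By Lemma \ref{lem_deliver}, the run leaves a total demand of at most $\frac38\|\beta\|_1+984U^2$. After $2m$ runs the remaining demand is at most
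\[
(3/8)^{2m}\,36\R^2/k^2+\tfrac85\cdot984U^2\le36U^2+1575U^2\le(41U)^2 .
\]
Finally, since $0\le\varepsilon_i^{l,l^*}\le\|x_i\|$,
\[
\operatorname{dist}(z_i^{l^*},\mathcal B_i^l)^2\le\big(\|x_i\|-\varepsilon_i^{l,l^*}\big)^2\le\|x_i\|^2-\big(\varepsilon_i^{l,l^*}\big)^2,
\]
and the right-hand side is the remaining demand of agent $i$.
\end{proof}

\begin{theorem}\label{th_upper}
Let Assumption \ref{ass} hold, let $k\ge1$ and $m\ge0$ be integers, and let $h=2^m$. In the original variables, the output of Algorithm (\textbf{S-DFG}) satisfies
\[
\|\hat z-z^*\|_\Sigma\le(58m+3)\Big(\frac1h+h\rho^2\Big)\frac\R k .
\]
\end{theorem}

\begin{proof}
If $l^*=m$, then $\hat z^{l^*}=z^{l^*}$. Otherwise $2^{-l^*}<2\rho$, and $\hat z^{l^*}\in\mathcal B^{l^*}$ however the runs with $l>l^*$ behave. Lemmas \ref{lem_cand} and \ref{lem_radii}(i) therefore give, in both cases,
\[
\|\hat z^{l^*}-z^{l^*}\|\le17mh\rho^2\R/k .
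\]
For $l<l^*$, nonexpansiveness of the projection and Lemma \ref{lem_radii}(ii) give
\[
\|\hat z^l-z^{l^*}\|\le\|\hat z^{l+1}-z^{l^*}\|+41U .
\]
Also $\|z^{l^*}-z^*\|\le3U$ by Lemma \ref{lem_cand}. The total error is thus at most $17mh\rho^2\R/k+(41m+3)U$. It remains to note that $2^{-l^*}\le\max\{1/h,2\rho\}\le1/h+h\rho^2$.
\end{proof}

\section{Distributed implementation and optimal estimates}\label{sec_impl}

Step 1 of Algorithm (\textbf{S-DFG}) takes $\Ocal(k)$ rounds, with messages of $m+1$ primal or dual blocks. Each node $j$ then knows its residuals, and both ends of an edge can compute $\Phi_{ji}$. In an iteration of (\textbf{TR}), a node needs only a constant number of scalars from each neighbor. The pairs $(l,l')$ are processed in parallel, so step 2 takes $\Ocal(m\tau k)$ rounds with messages of $\Ocal(m^2)$ scalars. Step 3 needs no communication.

The algorithm is therefore anonymous, and for $h\le\sqrt\Delta$ and $\Delta\ge2$ it uses $\Ocal(k\log^2\Delta)$ rounds. We can now describe all attainable estimates.

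\begin{theorem}\label{th_main}
Let $\Delta\ge100$ and $T\ge\sqrt\Delta$. There is an absolute constant $C_1$ for which the following hold.
\begin{itemize}
\item[(i)] For every $h\in[1,\sqrt\Delta]$ there is an anonymous distributed algorithm with
\[
E_T(\varrho)\le\frac{C_1\log^3\Delta}T\Big(\frac1h+h\varrho^2\Big)\qquad\forall\varrho\in(0,1].
\]
\item[(ii)] For every distributed algorithm there is $h\in[1,\sqrt\Delta]$ with
\[
E_T(\varrho)\ge\frac1{240\,T}\Big(\frac1h+h\varrho^2\Big)\qquad\forall\varrho\in[10/\sqrt\Delta,1].
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Round $h$ down to a power of two, and apply Theorem \ref{th_upper} with the largest $k$ that fits into $T$ rounds. If even $k=1$ does not fit, then $T=\Ocal(\log^2\Delta)$. In that case output $z(0)$, whose error is at most $\rho\R\le(1/h+h\rho^2)\R$ by Lemma \ref{lem_local}.

(ii) We may assume that $e=120\,TE_T(\rho_0)$ is finite. Theorem \ref{th_lower} with $\varrho=\rho_0$ gives $e\ge\rho_0$, so $h=\max\{1,1/e\}$ lies in $[1,\sqrt\Delta]$. By monotonicity and Theorem \ref{th_lower},
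\[
120\,TE_T(\varrho)\ge\max\{e,\varrho^2/e\}\ge\max\{1/h,h\varrho^2\}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Let $\Delta\ge100$ and $T\ge\sqrt\Delta$. Let $\kappa^*$ be the infimum of those $\kappa$ for which some distributed algorithm satisfies
\[
(\mathbb E\|\hat z-z^*\|_\Sigma^2)^{1/2}\le\kappa\,\bar\rho\,\R/T
\]
on all problems obeying Assumption \ref{ass}. Then
\[
\Delta^{1/4}/380\le\kappa^*\le2C_1\Delta^{1/4}\log^3\Delta .
\]
\end{corollary}

\begin{proof}
On the restricted class in Theorem \ref{th_lower} we have $\rho=\bar\rho$, so the case $\varrho=1$ gives $\kappa^2\rho_0\ge120^{-2}$. For the upper bound take $h=\Delta^{1/4}$ in Theorem \ref{th_main}(i). By \eqref{range} and $\rho\le\bar\rho$, both $1/h$ and $h\rho^2$ are at most $\Delta^{1/4}\bar\rho$.
\end{proof}

\begin{remark}
(i) By Theorem \ref{th_lower}, any algorithm that keeps the estimate $E_T(1)=\Ocal(1/T)$ of \cite{NN} has $E_T(\rho_0)=\Omega(1/T)$. Its best constant $\kappa$ in Corollary \ref{cor} is then of order $\sqrt\Delta$. This applies to Algorithm (\textbf{DFG}), and to every distributed modification of it that preserves that estimate.

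(ii) Problems $(\mathrm P)$ and $(\mathrm P')$ have smooth costs and strongly concave duals, so they also satisfy the assumptions behind the error bound of \cite{NN}. Their error bound constants grow with $T$. The lower bound is therefore compatible with linear convergence on each fixed problem.

(iii) Our estimates concern the distance to $z^*$. We have not determined the corresponding trade-offs for dual suboptimality or infeasibility, nor whether the logarithmic factor in Theorem \ref{th_main} is needed.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ang} D.~Angluin. Local and global properties in networks of processors. In \emph{Proceedings of STOC}, 1980.

\bibitem{Beck} A.~Beck, A.~Nedi\'c, A.~Ozdaglar, and M.~Teboulle. An $O(1/k)$ gradient method for network resource allocation problems. \emph{IEEE Transactions on Control of Network Systems}, 1(1):64--73, 2014.

\bibitem{CH} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. In \emph{Proceedings of COLT}, 2024.

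\bibitem{DJPP} I.~Dumitriu, T.~Johnson, S.~Pal, and E.~Paquette. Functional limit theorems for random regular graphs. \emph{Probability Theory and Related Fields}, 156, 2013. arXiv:1109.4094.

\bibitem{Fri} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the American Mathematical Society}, 195(910), 2008.

\bibitem{Gis} P.~Giselsson. Improving fast dual ascent for MPC -- Part I: The distributed case. arXiv:1312.3012, 2013.

\bibitem{JT} A.~Jambulapati and K.~Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. In \emph{Proceedings of NeurIPS}, 2023.

\bibitem{KMW} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: lower and upper bounds. \emph{Journal of the ACM}, 63(2), 2016.

\bibitem{KCSG} I.~Kuruzov, X.~Chen, G.~Scutari, and A.~Gasnikov. Adaptive stepsize selection in decentralized convex optimization. arXiv:2507.23725, 2025.

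\bibitem{LPR} J.~Lee, C.~Park, and E.K.~Ryu. A geometric structure of acceleration and its role in making gradients small fast. In \emph{Proceedings of NeurIPS}, 2021.

\bibitem{Lep} O.V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35(3):454--466, 1990.

\bibitem{NN} I.~Necoara and V.~Nedelcu. Distributed dual gradient methods and error bound conditions. arXiv:1401.4398, 2014.

\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185:1--35, 2021.

\bibitem{PC} T.~Pock and A.~Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In \emph{Proceedings of ICCV}, 2011.

\bibitem{RT} N.~Ruozzi and S.~Tatikonda. Message-passing algorithms for quadratic minimization. \emph{Journal of Machine Learning Research}, 14, 2013.

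\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.T.~Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{Proceedings of ICML}, 2017.

\bibitem{She} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{Proceedings of STOC}, 2017.

\bibitem{XAG} Q.~Xu, N.S.~Aybat, and M.~G\"urb\"uzbalaban. An accelerated primal dual algorithm with backtracking for decentralized constrained optimization. arXiv:2512.07085, 2025.

\bibitem{Yar} D.~Yarmoshik, N.T.~Nguyen, A.~Rogozin, and A.~Gasnikov. Decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.

\end{thebibliography}

\end{document}
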